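# A Four-Thirds Law for Memory Revision with the Kronecker Delta Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker Delta Rule of KronLSTM writes to a matrix memory only along the outer product of the current value and key. We ask how well any rule with this restriction can follow associations that change. Let an orthogonal key–value map in dimension $d$ drift randomly by $\delta$ per token. For slow drift, Hebbian writes achieve a squared retrieval error of order $\delta$, and the Delta Rule achieves order $\delta^2$. We prove that for $d\ge4$ the best error under the restriction is of order $\delta^{4/3}$. The lower bound covers all causal write gates and channel-wise forget gates, even gates that know the true map. For scalar forget gates and large $d$, we determine the optimal error up to a factor $1+o(1)$. It is attained by the Kronecker Delta Rule with the Newton step and a constant forget gate. Finally, the best linear mixture of $H$ Kronecker heads with constant scalar gates has error of order $\delta^{4H/(2H+1)}$, whereas any number of Hebbian heads stays at order $\delta$.

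## 1 Introduction

**Linear attention** answers a query $q$ with $Sq$, where the matrix $S$ summarizes all key–value pairs seen so far. The mLSTM [2] and gated linear attention [3] decay $S$ and add a multiple of $v_tk_t^\top$. The Delta Rule [4] instead writes along $(v_t-Sk_t)k_t^\top$, a direction that depends on what is stored.

**The Kronecker Delta Rule** of Hartl et al. [1] keeps the Hebbian direction $v_tk_t^\top$ but computes its coefficient from the memory. They show that, at the Newton step, this is the smallest correction of one scalar association. They also analyze the rule on i.i.d. streams, where the relation between keys and values never changes.

**Revision matters when this relation does change.** This raises two questions. How much accuracy is lost by writing only along $v_tk_t^\top$? Is the Kronecker Delta Rule the best way to choose the coefficient? We answer both for a linear key–value map that performs a random walk. The closest analysis we know treats a Hebbian layer with one constant forget gate [5]. We optimize over all causal gates, including nonlinear ones that read the memory. Appendix A2 discusses earlier work.

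We obtain three results.

- **(i) Optimality.** For large $d$, the Kronecker Delta Rule attains the smallest tracking error of all such rules with a scalar forget gate, including the leading constant.
- **(ii) A four-thirds law.** The optimal error is of order $\delta^{4/3}$. Channel-wise forget gates do not change this exponent.
- **(iii) A hierarchy of heads.** With $H$ linearly mixed heads and constant scalar gates, the optimal exponent is exactly $4H/(2H+1)$.

## 2 Single-Direction Rules under Drift

Subsection 2.1 defines the rules and the stream. Subsection 2.2 states the results.

### 2.1 Setting and properties

**Single-direction rules.** A *single-direction rule* updates $S_t\in\mathbb R^{d\times d}$, from $S_0=0$, by
$$S_t=S_{t-1}F_t+u_t\,v_tk_t^\top ,\tag{1}$$
where $F_t$ is a real diagonal matrix and $u_t\in\mathbb R$. Both may depend arbitrarily on everything up to time $t$, including the true key–value map. The forget gate is *scalar* if $F_t=f_tI$. KronLSTM is the case
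$$u_t=c_t-\beta_t\,v_t^\top S_{t-1}F_tk_t .\tag{2}$$
For unit keys and values, $\beta_t=1$ is the Newton step, and $\beta_t=0$ is the Hebbian rule.

**The drifting stream.** KronLSTM normalizes keys and values, so we take the key–value map to be orthogonal. Let $d\ge2$, let $W_0$ be orthogonal, and set
$$W_t=W_{t-1}R_t^\top,\qquad v_t=W_tk_t .$$
The keys are i.i.d. uniform on the unit sphere. The matrices $R_t$ are i.i.d., orthogonal, and independent of the keys. Their law is invariant under orthogonal conjugation, and
$$\mathbb E\|R_t-I\|^2=d\delta^2,\qquad \|R_t-I\|_{\rm op}\le K\delta .\tag{3}$$
Here $\|\cdot\|$ is the Frobenius norm, $\delta>0$, and $K$ is a fixed constant. An example is a rotation by a fixed angle in each of $\lfloor d/2\rfloor$ random orthogonal planes.

**Retrieval error.** The mean squared error at a uniform unit query is $\operatorname{mse}(S,W)=\|S-W\|^2/d$. Read-outs are normalized in practice, so our single-head lower bounds do not charge for the scale of $S$. They concern the *risk*
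$$\mathcal R=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell(S_t,W_t),\qquad \ell(S,W)=\min_{\alpha\in\mathbb R}\operatorname{mse}(\alpha S,W).$$
Our upper bounds concern the larger *steady-state error*
$$\mathcal E=\limsup_{t\to\infty}\mathbb E\operatorname{mse}(S_t,W_t).$$

**Properties.** In the moving frame $X_t=W_t^\top S_t$, the target is the identity and (1) reads
$$X_t=R_tX_{t-1}F_t+u_t\,k_tk_t^\top .\tag{4}$$

*(i) Conservation.* The write in (4) is symmetric. No write changes the antisymmetric part of the memory, which is where the drift creates error to first order.

*(ii) Degenerate features.* For fixed $W$ and antisymmetric $A$, we have $v^\top WAk=0$. The second moment of $k\otimes v$ therefore has a kernel of dimension at least $d(d-1)/2$. The full-rank hypothesis of the convergence theorem in [1] fails on these streams, although they admit perfect retrieval.

### 2.2 Optimal tracking error

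Define
$$\kappa=\frac{2}{d(d+2)},\qquad \Phi=\min_{\eta>0}\left[\frac{\delta^2}{2\eta}+\frac{d\,\eta^2}{2\eta+\kappa}\right].\tag{5}$$
Informally, $\eta$ is the forgetting rate. The first term is antisymmetric error, which only forgetting removes. The second is the noise from rewriting what was forgotten. This noise decays at rate $2\eta$ through forgetting and at a further rate $\kappa$ through erasing.

**Theorem 1 (Optimality of the Kronecker Delta Rule).** *Let $1/d+d\delta^2\to0$.*

*(i) Uniformly over all single-direction rules with a scalar forget gate, $\mathcal R\ge(1-o(1))\Phi$.*

*(ii) Let $\eta$ be the minimizer in (5). The rule (2) with $\beta_t=c_t=1$ and $f_t=(1-\eta)/(1-\delta^2/2)$ has $\mathcal E\le(1+o(1))\Phi$.*

*(iii) The optimal error satisfies*
$$\Phi\sim\begin{cases}3\cdot2^{-5/3}\,d\,\delta^{4/3}&\text{if }d^3\delta^2\to0,\\ \sqrt d\,\delta&\text{if }d^3\delta^2\to\infty.\end{cases}$$

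Theorem 1 is proved in Appendix A3. It shows that adaptive gates, resets, and knowledge of $W_t$ bring no gain at leading order.

KronLSTM has a channel-wise forget gate, which can move error between the symmetric and antisymmetric parts. The exponent survives this extra freedom.

**Theorem 2 (Four-thirds law).** *Fix $d\ge4$. As $\delta\to0$, the infimum of $\mathcal R$ over all single-direction rules is $\Theta(\delta^{4/3})$.*

Appendix A4 proves the lower bound for a wider class of streams, which allows non-orthogonal maps and non-uniform, dependent keys. The upper bound is the case $H=1$ of the next theorem.

**Several heads.** Let $H$ heads run (2) on the same stream, with constant scalar gates $f_h\in[0,1]$, $\beta_h\in[0,2]$ and $c_h\in\mathbb R$. We read from $\bar S_t=\sum_h\alpha_hS^h_t$ with constant real weights. Let $\mathcal E_H$ be the infimum of the steady-state error of $\bar S_t$ over all these parameters.

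**Theorem 3 (Hierarchy of heads).**

*(i) For fixed $d$ and $H$, as $\delta\to0$, $\ \mathcal E_H=\Theta\big(\delta^{4H/(2H+1)}\big)$.*

*(ii) If all $\beta_h$ are restricted to $0$, the infimum is $(1+o(1))\sqrt{d-1}\,\delta$ as $d\delta^2\to0$, uniformly in $H$.*

*(iii) If all $f_h$ are restricted to $1$, the infimum is at least $1/2-o(1)$ as $\delta\to0$.*

Theorem 3 is proved in Appendix A5.

## 3 Comparison of the Update Rules

Table 1 collects the rates. The bound for the Delta Rule is a classical calculation, repeated in Appendix A3.2.

| Memory | Squared retrieval error |
|---|---|
| Kronecker heads with constant gates, no forgetting | at least $1/2-o(1)$ |
| Hebbian heads with constant scalar gates, any number | $\sim\sqrt{d-1}\,\delta$ |
| One Kronecker head | $\Theta(\delta^{4/3})$ |
| Best single-direction rule | $\Theta(\delta^{4/3})$ |
| Two Kronecker heads with constant scalar gates | $\Theta(\delta^{8/5})$ |
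| Delta Rule, no forgetting | at most $(d-1)\delta^2$ |

*Table 1: Tracking error with tuned gates, for fixed $d\ge4$ and $\delta\to0$.*

**Erasing pays only for slow drift.** The crossover in Theorem 1 is at $\delta\asymp d^{-3/2}$. For $d^{-3/2}\ll\delta\ll d^{-1/2}$, no single-direction rule with a scalar forget gate beats the Hebbian rule at leading order. For $\delta\ll d^{-3/2}$, the Kronecker Delta Rule beats it by an unbounded factor.

**The restriction costs a power of $\delta$.** For independent keys and isotropic values, Hartl et al. find that their rule adapts $d$ times more slowly than the Delta Rule. In our stream the keys determine the values, and the ratio of the two errors grows at least like $\delta^{-2/3}$.

## 4 Conclusion

Writing only along $v_tk_t^\top$ limits the tracking error to order $\delta^{4/3}$. With a scalar forget gate and large $d$, the Kronecker Delta Rule reaches this limit with the best possible constant. Heads that share keys and values but forget at different rates bring the exponent arbitrarily close to that of the Delta Rule.

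The results concern noiseless linear associations and a linear read-out. We have not determined the sharp constant for channel-wise forget gates. Theorem 3 mixes the heads before any normalization, whereas the KronLSTM block normalizes each head first. We ran no experiments and make no claim about trained models.

# Appendices

## A1 Notation Table

| Definition | Symbol |
|---|---|
| symmetric and antisymmetric parts | $\operatorname{sym}A=(A+A^\top)/2$, $\ \operatorname{skew}A=(A-A^\top)/2$ |
| Frobenius inner product | $\langle A,B\rangle$ |
| memory and error in the moving frame | $X_t=W_t^{-1}S_t$, $\ E_t=X_t-I$ |
| scale-free error | $\ell(X)=\ell(X,I)$ |
| drift increment | $\Delta=R-I$ |
| mean and centered drift | $\rho=1-\delta^2/2$, $\ N=R-\rho I$ |

Other symbols introduced in the appendices are local to their section.

## A2 Related Work

### A2.1 Linear attention with changing associations

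Qin et al. [5] compute the prediction error of a Hebbian layer with one constant forget factor under autoregressive drift. Hu et al. [7] bound the number of retrievable writes of the Delta Rule and show that edits erase untouched facts. Sabău [8] bounds the lifetime of stored and copied facts under the same rule. These works, and [1], analyze specified updates. We know of no earlier lower bound for the whole class (1).

### A2.2 Adaptive filtering and control

The split of tracking error into lag and noise goes back to Widrow et al. [6]. Our observations are exact, and the noise in (5) comes from the restricted write itself. Mixing filters with different time scales is also classical [9]. The weights in Theorem 3 are those of Richardson extrapolation, which Bach [10] uses to cancel the bias of regularization. Our lower bounds for adaptive gates follow the standard potential method of average-cost control [11], with potentials designed for this problem.

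### A2.3 Geometric estimation

Property (ii) has a known counterpart in computer vision: correspondences related by a homography do not determine the fundamental matrix [12]. Recursive attitude estimation also uses a fading sum of outer products [13]. It extracts a rotation from that sum nonlinearly, so our lower bounds do not apply to it.

## A3 Optimality of the Kronecker Delta Rule

### A3.1 Setting and notation

**Moments.** Orthogonality gives $\operatorname{sym}\Delta=-\Delta^\top\Delta/2$. Conjugation invariance and (3) give $\mathbb E\Delta^\top\Delta=\delta^2I$. Hence
$$\mathbb ER=\rho I,\qquad \mathbb EN^\top N\preceq\delta^2I,\qquad \|\operatorname{sym}\Delta\|_{\rm op}\le\tfrac12K^2\delta^2,\qquad \mathbb E\|\operatorname{sym}\Delta\|^2\le\tfrac14K^2d\delta^4.\tag{A1}$$
By invariance under signed permutations, the entries of $\operatorname{skew}\Delta$ above the diagonal are uncorrelated and have equal variance. For a fixed matrix $A$, this gives
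$$\mathbb E\langle A,\operatorname{skew}\Delta\rangle^2\le\frac{2\delta^2}{d-1}\|A\|^2.\tag{A2}$$
For symmetric $A$ and traceless symmetric $P$,
$$\mathbb E(k^\top Ak)^2=\frac{(\operatorname{tr}A)^2}{d(d+2)}+\kappa\|A\|^2,\qquad \mathbb E(k^\top Pk)^4\le15\kappa^2\|P\|^4.\tag{A3}$$
Both follow by writing a standard Gaussian vector as $g=\|g\|k$. For the second, use $\mathbb E(g^\top Pg)^4=12\|P\|^4+48\operatorname{tr}P^4$ and $\mathbb E\|g\|^8\ge4/\kappa^2$.

**The minimizer.** In this section, $o(\cdot)$ refers to $1/d+d\delta^2\to0$ and is uniform in the memory, the key, the drift and the gates. Let $\eta$ minimize the strictly convex function in (5), and set
$$a=\frac{\eta}{2\eta+\kappa},\qquad \mu=d\,a(1-a),\qquad b=d\kappa .$$
The first-order condition is $\delta^2=4\eta^2\mu$. The two terms of (5) are therefore $\delta\sqrt\mu=2d\eta a(1-a)$ and $d\eta a$. Their difference is $d\eta a(1-2a)=ba^2$. Thus
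$$\Phi=2\delta\sqrt\mu-ba^2,\qquad ba^2\le\delta\sqrt\mu\le\Phi.\tag{A4}$$
Dropping $\kappa$ from (5) gives $\Phi\le\sqrt d\,\delta$. Also $\delta^2\le2\eta\Phi$, and either $\eta\le\kappa$ or $d\eta/3\le\Phi$. Consequently
$$\Phi=o(1),\qquad\eta=o(1),\qquad\delta^2=o(\Phi),\qquad\delta^2=o(\eta).\tag{A5}$$

*Proof of Theorem 1(iii).* Substituting $\eta=\kappa x/2$ and $y=d(d+2)^2\delta^2$ gives
$$\Phi=\frac1{2(d+2)}\min_{x>0}\Big[\frac yx+\frac{x^2}{1+x}\Big].$$
The minimum is asymptotic to $3(y/2)^{2/3}$ as $y\to0$ and to $2\sqrt y$ as $y\to\infty$. ∎

### A3.2 The upper bound

**Lemma A1 (Error recursions).** *Run (2) with $\beta=c=1$ and any constant $f\in[0,1]$, and put $\eta=1-f\rho$. Let*
$$x_t=\mathbb E\|\operatorname{sym}E_t\|^2/d,\qquad y_t=\mathbb E\|\operatorname{skew}E_t\|^2/d,\qquad e_t=x_t+y_t.$$
*Then*
$$\begin{aligned}y_t&\le(1-\eta)^2y_{t-1}+\delta^2(1+e_{t-1}),\\ x_t&\le(1-\kappa)(1-\eta)^2x_{t-1}+(d+2)\eta^2+\tfrac12K^2\delta^4+2\delta^2e_{t-1}.\end{aligned}$$
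*If $f=1$, then also $e_t\le e_{t-1}+\delta^2$.*

*Proof.* We have $\mathbb EX_t=m_tI$, where $m_t=(1-1/d)(1-\eta)m_{t-1}+1/d\in[0,1]$. Hence $\mathbb E\operatorname{tr}E_t\le0$ and $\mathbb E\|X_t\|^2\le d(1+e_t)$.

Let $\Pi_t$ be the orthogonal projection, in matrix space, onto the complement of $k_tk_t^\top$. Then
$$E_t=\Pi_t\big[(1-\eta)E_{t-1}-\eta I+fN_tX_{t-1}\big].$$
The matrix $N_t$ is centered and independent of $(X_{t-1},k_t)$, so cross terms with it vanish. Since $\Pi_t$ leaves the antisymmetric part unchanged, the bound on $y_t$ follows from (A1).

Put $A=(1-\eta)\operatorname{sym}E_{t-1}-\eta I$ and $\nu=-\operatorname{tr}A/d$. Expanding $\|A+\eta I\|^2$ gives
$$\|A\|^2/d=(1-\eta)^2\|\operatorname{sym}E_{t-1}\|^2/d+2\eta\nu-\eta^2 .$$
By (A3), averaging over the key gives
$$\mathbb E_k\|\Pi_tA\|^2/d=(1-\kappa)\|A\|^2/d-\nu^2/(d+2).$$
The terms containing $\nu$ sum to at most $(d+2)\eta^2$. Moreover, by (A1),
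$$\mathbb E\|\operatorname{sym}(N_tX_{t-1})\|^2\le2\,\mathbb E\|\operatorname{sym}N_t\|^2+2\,\mathbb E\|N_tE_{t-1}\|^2\le d\big(\tfrac12K^2\delta^4+2\delta^2e_{t-1}\big).$$
This proves the bound on $x_t$. The last claim follows from
$$\mathbb E\|R_tX_{t-1}-I\|^2=\mathbb E\|E_{t-1}-\Delta_t^\top\|^2=de_{t-1}+\delta^2\,\mathbb E\operatorname{tr}E_{t-1}+d\delta^2.\tag{A6}$$
∎

*Proof of Theorem 1(ii).* By (A5), $f\in(0,1)$ eventually. Adding the two recursions shows that $\mathcal E$ is finite. Taking upper limits in each, and using $1-(1-\kappa)(1-\eta)^2\ge(1-\eta)^2(2\eta+\kappa)$, gives
$$\mathcal E\le\frac{\delta^2+\frac12K^2\delta^4+3\delta^2\mathcal E}{\eta(2-\eta)}+\frac{(d+2)\eta^2}{(1-\eta)^2(2\eta+\kappa)}=(1+o(1))\Phi+o(\mathcal E).\qquad∎$$

**The Delta Rule.** With unit step, $E_t=(R_tX_{t-1}-I)(I-k_tk_t^\top)$. The mean obeys the same recursion as above with $f=1$. So (A6) gives $e_t\le(1-1/d)(e_{t-1}+\delta^2)$, and hence $\mathcal E\le(d-1)\delta^2$.

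### A3.3 A bounded potential

We construct a bounded potential whose expected increase per token is at least about $\Phi-\ell$, whatever the gates do.

Scale a nonzero $X$ to $\|X\|=1$ and write $X=\lambda I+P+\Omega$, with $P$ symmetric and traceless and $\Omega$ antisymmetric. Put $p=\|P\|^2$ and $w=\|\Omega\|^2$. Then $\ell(X)=p+w$ and $\lambda^2\le1/d$.

Fix $\varepsilon\in(0,1)$, on which the $o(\cdot)$ and $O(\cdot)$ terms may now depend. Define
$$p_0=ab+\varepsilon\Phi,\qquad w_0=\varepsilon\Phi,\qquad M=\tfrac2\varepsilon\log\big(1+\tfrac1\varepsilon\big),$$
$$s(X)=\log\Big(1+\frac p{p_0}\Big)+\log\Big(1+\frac w{w_0}\Big),\qquad G(s)=\begin{cases}s-s^2/(2M),&s\le M,\\ M/2,&s>M,\end{cases}$$
and set $s(0)=\infty$. The potential is $h(X)=\mu\,G(s(X))\in[0,\mu M/2]$.

The function $G$ is nondecreasing. Its derivative $G'(s)=(1-s/M)_+$ is $1$-Lipschitz, so
$$G(s')\ge G(s)+G'(s)(s'-s)-\tfrac12(s'-s)^2.\tag{A7}$$
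Since $p_0,w_0=o(1)$, we also have
$$s(X)<M\quad\Longrightarrow\quad\ell(X)=o(1).\tag{A8}$$

**Lemma A2 (Drift raises the potential).** *Fix $X\ne0$, with values $p,w,s$, and let $Y=RX$. Then $s(Y)=s+o(1)$, $\ p(Y)=p+o(p+\Phi)$, and*
$$\mathbb E\,G(s(Y))\ge G(s)+G'(s)\frac{\delta^2}{w+w_0}-o(\delta^2/\Phi).$$

*Proof.* Take $\|X\|=1$, so that $\|Y\|=1$. Let $Q$ be the traceless symmetric part of $\Delta X$. Then
$$p(Y)-p=2\langle P,\Delta X\rangle+\|Q\|^2,\qquad w(Y)-w=2\langle\Omega,\Delta X\rangle+\|\operatorname{skew}(\Delta X)\|^2 .$$
Let $\xi_1$ and $\xi_2$ be these increments divided by $p+p_0$ and $w+w_0$, respectively.

Since $\|\Delta X\|\le K\delta=o(\sqrt\Phi)$, the increments are $o(p+\Phi)$ and $o(w+\Phi)$. So $\xi_1,\xi_2=o(1)$, which proves the first two claims.

By (A1) and (A2), the increments have second moments $O(\delta^2p/d+\delta^4)$ and $O(\delta^2w/d+\delta^4)$. Thus
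$$\mathbb E\xi_i^2=O\Big(\frac{\delta^2}{d\Phi}+\frac{\delta^4}{\Phi^2}\Big)=o(\delta^2/\Phi).$$
From $\mathbb E\Delta=-\delta^2I/2$ and $\mathbb E\|\Delta X\|^2=\delta^2$ we get
$$\mathbb E\xi_1\ge-\delta^2,\qquad \mathbb E\xi_2\ge\frac{\delta^2-\mathbb E\|\operatorname{sym}(\Delta X)\|^2}{w+w_0}-\delta^2 .$$
If $G'(s)>0$, then (A1) and (A8) give
$$\|\operatorname{sym}(\Delta X)\|\le\tfrac12K^2\delta^2+K\delta\sqrt{\ell(X)}=o(\delta).$$
Now insert $s(Y)-s=\xi_1+\xi_2+O(\xi_1^2+\xi_2^2)$ into (A7) and take expectations. ∎

**Lemma A3 (No write lowers the potential quickly).** *Fix $Y\ne0$, with values $p,w,s$. Let $X'=fY+ukk^\top$, where $f$ and $u$ may depend on the uniform key $k$. Then*
$$\mathbb E\,G(s(X'))\ge G(s)-\big(G'(s)+o(1)\big)B(p),\qquad B(p)=\frac{\kappa p+(2p+p_0)^2/d}{p+p_0}.$$

*Proof.* Take $\|Y\|=1$ and write $Y=\lambda I+P+\Omega$. Set
$$\pi=p+p_0,\qquad \vartheta=\frac w{w+w_0},\qquad z=k^\top Pk,\qquad y=\lambda+z .$$
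By (A3), $\mathbb Ez=0$ and $\mathbb Ez^2=\kappa p$. Primes denote values at $X'$.

*Exceptional keys.* By (A3) and Markov's inequality, the event $z^2>\pi/\sqrt d$ has probability at most
$$15d\kappa^2p^2/\pi^2\le15d\kappa B(p)=o(B(p)).$$
On this event $G$ drops by at most $M/2$. From now on assume $z^2\le\pi/\sqrt d$, so that $z,y=o(1)$.

*Only small writes can help.* If $s'\ge M$, then $G$ does not decrease. So suppose $s'<M$. By (A8), $X'$ is not a multiple of $kk^\top$, and we may rescale it to have $f=1$. With $n=\|X'\|^2=1+2uy+u^2$,
$$np'=p+2uz+(1-1/d)u^2,\qquad nw'=w .$$
Since $p'=o(1)$, the first identity gives $p+u^2=o(1)(1+u^2)$. Hence $p=o(1)$, $u=o(1)$ and $n=1+o(1)$.

*The best small write.* Put
$$\chi=\frac{w'+w_0}{w+w_0}=1-\vartheta\,\frac{n-1}n=1+o(1),\qquad L=p+\frac{\vartheta\pi}\chi=o(1).$$
From $e^{s'-s}=\chi(p'+p_0)/\pi$ we obtain
$$\frac{n\pi}{\chi}\big(e^{s'-s}-1\big)=\Big(1-\frac1d-L\Big)u^2+2u(z-Ly)\ \ge\ -\frac{(z-Ly)^2}{1-1/d-L}.$$
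Here $z-Ly=(1-L)z-L\lambda$. Also $L=(1+o(1))L_0$, where $L_0=p+\vartheta\pi\le2p+p_0$ depends on neither the key nor the gates. Moreover,
$$(z^2+L_0^2\lambda^2)/\pi\le d^{-1/2}+4\pi/d=o(1).$$
Taking logarithms therefore gives
$$s-s'\le\zeta:=\frac{(z-L_0\lambda)^2+o(1)\,(z^2+L_0^2\lambda^2)}{\pi},$$
where the $o(1)$ can be taken deterministic and nonnegative.

For all non-exceptional keys we have $\zeta=o(1)$. Monotonicity of $G$ and (A7) give
$$G(s')\ge G(s)-\big(G'(s)+o(1)\big)\zeta,$$
and this also holds when $s'\ge M$. Finally, $\mathbb Ez=0$ and $\lambda^2\le1/d$ give $\mathbb E\zeta\le(1+o(1))B(p)$. ∎

### A3.4 Proof of Theorem 1(i)

*Two scalar inequalities.* We can write
$$\mu B(p)=a(1-a)\Big[4p+\frac{bp+p_0^2}{p+p_0}\Big].$$
If $p_0$ were equal to $ab$, expanding would give the identity
$$p+ba^2-\mu B(p)=\frac{\big((1-2a)p-ba^2\big)^2}{p+ab}\ge0 .$$
The derivative of $(bp+p_0^2)/(p+p_0)$ in $p_0$ is at most $1$. So for $p_0=ab+\varepsilon\Phi$,
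$$\mu B(p)\le p+ba^2+\varepsilon\Phi.\tag{A9}$$
By the inequality of arithmetic and geometric means,
$$\frac{\mu\delta^2}{w+w_0}\ge2\delta\sqrt\mu-w-\varepsilon\Phi.\tag{A10}$$

*One token.* Condition on the past, and let $X_{t-1}\ne0$ have values $s$ and $\ell=p+w$. Apply Lemma A3 to $Y=R_tX_{t-1}$ and bound $\mu B(p(Y))$ by (A9). The first two claims of Lemma A2 replace $s(Y)$ and $p(Y)$ in this bound by $s$ and $p$, at a cost of $o(\ell+\Phi)$.

Next apply the last claim of Lemma A2, together with (A10). Its error term contributes $o(\mu\delta^2/\Phi)=o(\Phi)$ by (A4). Using $\Phi=2\delta\sqrt\mu-ba^2$, we obtain
$$\mathbb E\,h(X_t)-h(X_{t-1})\ge G'(s)\,(\Phi-\ell-2\varepsilon\Phi)-o(\ell+\Phi).$$

If $\ell\ge\Phi$, then $G'(s)(\Phi-\ell)\ge\Phi-\ell$. If $\ell<\Phi$, then $s\le2\log(1+1/\varepsilon)=\varepsilon M$, so $G'(s)\ge1-\varepsilon$. In both cases,
$$\mathbb E\,h(X_t)-h(X_{t-1})\ge(1-3\varepsilon-o(1))\,\Phi-(1+o(1))\,\ell(X_{t-1}).$$
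This also holds for $X_{t-1}=0$. In that case $\ell=1$ and $X_t$ is a multiple of $k_tk_t^\top$, so $h$ stays at its maximum.

*Summation.* Since $h$ is bounded, averaging over $t$ gives $\mathcal R\ge(1-3\varepsilon-o(1))\Phi$. As $\varepsilon$ was arbitrary, the claim follows. ∎

## A4 Lower Bound for Channel-Wise Forget Gates

### A4.1 Setting and statement

Let $W_t$ be invertible with $\|W_t^{-1}\|_{\rm op}\le K$, and let $v_t$ be a scalar multiple of $W_tk_t$. Write $\mathbb E_{t-1}$ for expectation given everything up to time $t-1$. Assume that $\Delta_t=W_t^{-1}W_{t-1}-I$ satisfies
$$\|\Delta_t\|_{\rm op}\le K\delta,\qquad\|\mathbb E_{t-1}\Delta_t\|_{\rm op}\le K\delta^2,\qquad\mathbb E_{t-1}\|\operatorname{skew}\Delta_t\|^2\ge\delta^2 .$$
Assume also that, given the past and $W_t$, the unit key $k_t$ has density at most $K$ with respect to the uniform law. By (A1), the stream of Section 2 satisfies these conditions for small $\delta$.

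**Theorem A1 (General lower bound).** *For $d\ge4$ there is $C=C(d,K)$ such that every single-direction rule has $\mathcal R\ge\delta^{4/3}/C$ whenever $\delta\le1/C$.*

### A4.2 Proof

Constants $C$ depend only on $d$ and $K$. Absorbing a scalar into $u_t$, we have
$$X_t=(I+\Delta_t)X_{t-1}F_t+u_tk_tk_t^\top,\qquad \ell(X_t)\le K^2\ell(S_t,W_t).$$
The optimal multiple of $X$ in the definition of $\ell(X)$ has norm at most $\sqrt d$. Hence
$$\sqrt{\ell((I+\Delta)X)}\le\sqrt{\ell(X)}+K\delta.\tag{A11}$$

*A potential that ignores column scales.* Fix a small $\theta=\theta(d,K)>0$. If $\ell(X)\le\theta$, scale $X$ to have trace $d$. Then $\|X-I\|^2=d\ell/(1-\ell)$, so the diagonal entries lie in $[1/2,2]$. Let $\operatorname{Diag}(X)$ be the diagonal part, and define
$$Z(X)=X\operatorname{Diag}(X)^{-1}-I,\qquad A(X)=\operatorname{skew}Z(X).$$
Both have norm at most $C\sqrt{\ell(X)}$. With $r=\delta^{2/3}$, put
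$$\psi(X)=1-\exp\big(-\|A(X)\|^2/r^2\big).$$
If $\ell(X)>\theta$, put $\psi(X)=1$.

*The drift.* Let $Y=(I+\Delta)X$, with expectations conditional on the past. We claim that
$$\mathbb E\,\psi(Y)-\psi(X)\ge\frac r2-\frac Cr\big(\ell(X)+\delta^2\big).\tag{A12}$$
If $\ell(X)>\theta/2$, this holds for large $C$ because $0\le\psi\le1$.

Otherwise $\ell(Y)\le\theta$ by (A11). The map $A$ is smooth near $I$, and its derivative at $I$ is $\operatorname{skew}$. Therefore
$$\Gamma:=A(Y)-A(X)=\operatorname{skew}\Delta+L_X(\Delta)+O(\delta^2),$$
where $L_X$ is linear with norm at most $C\sqrt{\ell(X)}$. It follows that
$$\|\Gamma\|\le C\delta,\qquad \|\mathbb E\Gamma\|\le C\delta^2,\qquad \mathbb E\|\Gamma\|^2\ge(1-C\sqrt\theta-C\delta)\,\delta^2 .$$
The constants here do not depend on $\theta$. For small $\theta$ and $\delta$, the increment of $x=\|A\|^2/r^2$ thus has mean at least $\delta^2/(2r^2)$. Its square is at most $C\delta^2(\ell(X)+\delta^2)/r^4$.

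On $x\ge0$, the function $1-e^{-x}$ has first derivative at least $1-x$ and second derivative at least $-1$. Also $x\le C\ell(X)/r^2$. Since $\delta^2=r^3$, Taylor's theorem gives (A12).

*The write.* Let $X'=YF+ukk^\top$ with $F$ diagonal. Let $g=(1-\sum_ik_i^4)^{1/2}$ be the norm of the off-diagonal part of $kk^\top$. We claim that
$$|\psi(X')-\psi(Y)|\le\frac Cr\Big(\ell(X')+\frac{\ell(Y)}{g^2}\Big).\tag{A13}$$
This is trivial if either error exceeds $\theta$. Otherwise scale $X'$ to trace $d$, and set
$$\sigma=\sqrt{\ell(Y)},\qquad \sigma'=\sqrt{\ell(X')},\qquad u_j=u/X'_{jj}.$$
Write $Z=Z(Y)$ and $Z'=Z(X')$. The relation $Y_{jj}F_{jj}=X'_{jj}-uk_j^2$ eliminates the forget gate:
$$Z'_{ij}-Z_{ij}=u_jk_ik_j-u_jk_j^2Z_{ij}\qquad(i\ne j).$$
The antisymmetric part of the first term is $(u_j-u_i)k_ik_j/2$, and $|u_j-u_i|\le C|u|\sigma'$. Hence, for a constant $C_1$,
$$\|A(X')-A(Y)\|\le C|u|\,(g\sigma'+\sigma),\qquad |u|\,(g/2-C_1\sigma)\le\|Z'-Z\|\le C(\sigma+\sigma').$$
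If $g\ge4C_1\sigma$, then $|u|\le C(\sigma+\sigma')/g$, and so
$$\|A(X')-A(Y)\|\le C\big(\sigma'^2+\sigma^2/g^2\big).$$
If $g<4C_1\sigma$, the same bound holds because its left side is bounded. Since $\psi$ is a $(1/r)$-Lipschitz function of $A$, this proves (A13).

*Summation.* We have $g^2\ge1-\max_ik_i^2$. For a uniform key and $d\ge4$,
$$\mathbb E(1-k_1^2)^{-1}=\frac{d-2}{d-3}.$$
So the expectation of $g^{-2}$, given the past and $W_t$, is at most $C$. Combining (A11)–(A13) yields
$$\mathbb E\psi(X_t)-\mathbb E\psi(X_{t-1})\ge\frac r2-\frac Cr\big(\mathbb E\ell(X_{t-1})+\mathbb E\ell(X_t)+\delta^2\big).$$
Averaging over $t$ gives $\mathcal R+\delta^2\ge r^2/C=\delta^{4/3}/C$. For small $\delta$, this proves the theorem. ∎

## A5 Tracking Rates for Several Heads

Here constants $C$ depend only on $d$, $K$ and $H$.

### A5.1 Upper bound in Theorem 3(i)

Let $S_t^{[n]}$ be the memory with $f=\beta=c=1$ that starts from zero and reads only the last $n\le t$ tokens. Its expected error is the number $e_n$ of Lemma A1, with $\eta=\delta^2/2$, $x_0=1$ and $y_0=0$. We have
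$$e_n\le(1-\kappa)^n+Cn\delta^2.\tag{A14}$$
Indeed, the lemma gives $e_n\le1+n\delta^2$, which settles the case $n\delta^2\ge1$. Otherwise $e_j\le2$ for all $j\le n$, and iterating the two recursions gives (A14).

Set $\gamma=\delta^{2/(2H+1)}$ and choose
$$\beta_h=c_h=1,\qquad f_h=(1-\gamma)^h,\qquad \alpha_h=(-1)^{h-1}\binom Hh .$$
With $V_j=\Pi_t\cdots\Pi_{t-j+1}$ interleaved with the rotations, that is,
$$V_j=\Pi_t\big(R_t\cdots\Pi_{t-j+1}\big(R_{t-j+1}\,k_{t-j}k_{t-j}^\top\big)\big),$$
unrolling the recursion gives
$$X_t^h=\sum_{j=0}^{t-1}f_h^jV_j,\qquad X_t^{[n]}=\sum_{j=0}^{n-1}V_j .$$

Let $\tau$ be the maximum of $H$ independent geometric variables on $\{1,2,\dots\}$ with success probability $\gamma$. Then
$$\sum_h\alpha_hf_h^j=1-\big(1-(1-\gamma)^j\big)^H=\Pr(\tau>j).$$
The signed mixture of heads is therefore an average of restarted memories:
$$\bar S_t=\mathbb E_\tau S_t^{[\min(\tau,t)]}.$$
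We have $\Pr(\tau=n)\le(n\gamma)^H$ and $\mathbb E\tau\le H/\gamma$. Minkowski's inequality and (A14) now give
$$\sqrt{\mathcal E}\le\sum_{n\ge1}(n\gamma)^H(1-\kappa)^{n/2}+C\delta\sqrt{\mathbb E\tau}\le C\big(\gamma^H+\delta\gamma^{-1/2}\big)\le C\delta^{2H/(2H+1)}.\qquad∎$$

### A5.2 Lower bound in Theorem 3(i)

Take arbitrary admissible parameters. Let $\varepsilon^2$ be the steady-state error of the mixture, which we may assume finite. Put $\bar X_t=\sum_h\alpha_hX_t^h$ and $\phi_h=\rho f_h\in[0,1)$.

The mean of head $h$ is $m_{h,t}I$, where
$$m_{h,t}=\phi_h(1-\beta_h/d)\,m_{h,t-1}+c_h/d .$$
It converges to $m_hI$, with
$$c_h-\beta_h\phi_hm_h=d(1-\phi_h)m_h.\tag{A15}$$
Define the *lag profile* $\Lambda(n)=\sum_h\alpha_hm_h\phi_h^n$. We show that a small error forces $\Lambda$ to stay near $1$ for a long time, and that this in turn creates error.

*Step 1: Old drift remains in the memory.* By (4),
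$$\operatorname{skew}X_t^h=f_h\operatorname{skew}(R_tX^h_{t-1}).$$
Hence, for $1\le n\le t$,
$$\mathbb E\big[\operatorname{skew}\bar X_t\mid R_{t-n+1}\big]=\rho^{-1}\Big(\sum_h\alpha_hm_{h,t-n}\phi_h^n\Big)\operatorname{skew}R_{t-n+1}.$$
These projections are centered and independent. By (A1), $\mathbb E\|\operatorname{skew}R\|^2\ge d\delta^2(1-K^2\delta^2/4)$. Bessel's inequality, applied to them and to the mean of $\bar X_t-I$, gives in the limit $t\to\infty$
$$\varepsilon^2\ge(1-\Lambda(0))^2+\big(1-\tfrac14K^2\delta^2\big)\,\delta^2\sum_{n\ge1}\Lambda(n)^2.\tag{A16}$$

*Step 2: The profile starts flat.* Fix $0\le n<H$ and condition on the last $n+1$ keys. The conditional mean of head $h$ follows the head's own recursion, with each $R_s$ replaced by $\rho I$, started from $m_{h,t-n-1}I$.

As $t\to\infty$, the conditional mean of $\bar X_t$ therefore converges to a matrix-valued polynomial $\Psi$ of degree at most four in each key. By Jensen's inequality, $\mathbb E\|\Psi-I\|^2\le d\varepsilon^2$. Such polynomials form a finite-dimensional space of functions on the product of spheres, and all norms on this space are equivalent. Thus $\|\Psi-I\|\le C\varepsilon$ for *every* choice of unit keys.

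Choose the oldest key to be $(1,1,0,\dots,0)^\top/\sqrt2$ and the remaining $n$ keys to be $(1,0,\dots,0)^\top$. The later writes do not touch the $(1,2)$ entry. By (A15),
$$\Psi_{12}=\frac12\sum_h\alpha_h(c_h-\beta_h\phi_hm_h)\phi_h^n=\frac d2\big(\Lambda(n)-\Lambda(n+1)\big).$$
Together with (A16), this gives $|\Lambda(j)-1|\le C\varepsilon$ for $0\le j\le H$.

*Step 3: The profile stays flat.* For $n\ge1$, let $\sum_{j=0}^Hq_jx^j$ interpolate $x^n$ at the nodes $1,\phi_1,\dots,\phi_H$, counted with multiplicity. The nodes lie in $[0,1]$, so the $j$-th divided difference of $x^n$ lies in $[0,\binom nj]$. Newton's formula gives $|q_j|\le Cn^H$. Therefore
$$|\Lambda(n)-1|=\Big|\sum_{j=0}^Hq_j\big(\Lambda(j)-1\big)\Big|\le Cn^H\varepsilon .$$
If $\varepsilon$ exceeds a small constant, there is nothing to prove. Otherwise $\Lambda(n)\ge1/2$ for at least $\varepsilon^{-1/H}/C$ values of $n\ge1$. Then (A16) gives $\varepsilon^2\ge\delta^2\varepsilon^{-1/H}/C$, that is,
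$$\varepsilon^2\ge\delta^{4H/(2H+1)}/C.\qquad∎$$

### A5.3 Heads without erasing or without forgetting

*Proof of Theorem 3(ii).* If all $\beta_h=0$, then (A15) gives
$$\mathbb E[\bar X_t\mid k_{t-n}]-\mathbb E\bar X_t=d\big(\Lambda(n)-\Lambda(n+1)\big)\big(k_{t-n}k_{t-n}^\top-I/d\big).$$
These projections are orthogonal to each other and to those used in (A16). Hence
$$\varepsilon^2\ge(1-\Lambda(0))^2+(d-1)\sum_{n\ge0}\big(\Lambda(n)-\Lambda(n+1)\big)^2+(1-o(1))\,\delta^2\sum_{n\ge1}\Lambda(n)^2 .$$
In particular, $|\Lambda(1)-1|\le2\varepsilon$. By telescoping and the Cauchy–Schwarz inequality,
$$\Lambda(1)^2\le2\Big(\sum_{n\ge1}\big(\Lambda(n)-\Lambda(n+1)\big)^2\Big)^{1/2}\Big(\sum_{n\ge1}\Lambda(n)^2\Big)^{1/2}.$$
So $\varepsilon^2\ge(1-o(1))\sqrt{d-1}\,\delta\,(1-2\varepsilon)_+^2$, which gives the lower bound.

For the upper bound, take one head with $\eta=\delta/\sqrt{d-1}$, $f=(1-\eta)/\rho$ and $c=d\eta$. Its error satisfies
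$$E_t=(1-\eta)E_{t-1}+fN_tX_{t-1}+d\eta\,(k_tk_t^\top-I/d).$$
The three terms are uncorrelated, and $\mathbb E\operatorname{tr}E_t\le0$. The expected error $e_t$ therefore obeys
$$e_t\le(1-\eta)^2e_{t-1}+\delta^2(1+e_{t-1})+(d-1)\eta^2 .$$
Since $\delta^2=o(\eta)$, we get $\mathcal E\le(1+o(1))\sqrt{d-1}\,\delta$. ∎

*Proof of Theorem 3(iii).* If all $f_h=1$, then $\Lambda(n)=\Lambda(0)\rho^n$, and $\delta^2\sum_{n\ge1}\rho^{2n}\to1$. By (A16),
$$\varepsilon^2\ge(1-\Lambda(0))^2+(1-o(1))\Lambda(0)^2\ge\tfrac12-o(1).\qquad∎$$
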